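\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\JE}{J_{\mathrm{ESM}}}
\newcommand{\Jh}{\widehat{J}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sample Complexity of Score Matching:\\ A Short Proof by Exponential Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zlc} bound the error of a ReLU network trained by denoising score matching on an additive Gaussian noise causal model. This note gives a short, self-contained proof from a Taylor bound for the exponential and Markov's inequality. It also improves the rate from $n^{-1/2}$ to $n^{-1}$, up to logarithmic and entropy factors. No approximation theory is needed, because the assumptions force the score to be affine. The printed statement does need a correction: at the stated noise level, the error must be measured against the score of the noised density. We show by example that this cannot be avoided, and we give conditions under which a smaller noise level restores the printed inequality.
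\end{abstract}

\section{Introduction}
\label{sec:intro}

Score matching \citep{hyvarinen} fits the gradient of a log-density. \citet{rolland} use this gradient to order the variables of a causal model, which raises the question of how many samples the fit requires. The main result of \citet[Theorem~1]{zlc}, cited below as ZLC, answers with the following high-probability bound for a network $\hat s$ trained on $n$ samples in $\R^d$. For $\varepsilon,\delta\in(0,1)$,
\begin{equation}
\label{eq:zlc}
\JE(\hat s,p)\ \lesssim\ \mathcal B_\varepsilon:=
\frac{\sigma^2 d\log (nd)}{n\varepsilon^2}\log\frac{N}{\delta}+\frac1n+d\varepsilon^2 .
\end{equation}
Here $\JE$ is the mean squared score error, $N$ is the covering number of the network class at scale $1/n$, and $\sigma$ is the common scale of the model noise and the training noise.

\textbf{Contributions:}
\begin{enumerate}
\item We prove this theorem in the corrected form described below, with a smaller right-hand side and a smaller failure probability (Theorem~\ref{thm:main}). The proof has two short lemmas and cites no auxiliary result.
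\item We show that the correction is necessary. We also recover \eqref{eq:zlc} verbatim for Lipschitz networks trained at noise level $\varepsilon$ (Proposition~\ref{prop:clean}).
\item The same calculation bounds the estimation error of diffusion models (Proposition~\ref{prop:sgm}).
\end{enumerate}

\textbf{High-level motivation and background:} The original proof splits the risk into three terms. It treats them with Gaussian and chi-square tail events, an estimate for randomly initialized networks \citep{nguyen}, two applications of a Bernstein-type inequality \citep{chen23}, and a ReLU approximation theorem \citep{chen20}. We work with the \emph{difference} of two losses. One pointwise inequality then handles both its fluctuations and its tails, and an explicit network replaces the approximation theorem.

\textbf{The statement being proved:} Read literally, \eqref{eq:zlc} is empty when the weights are unrestricted, since then $N=\infty$. For empirical minimizers with bounded weights it is false, by Proposition~\ref{prop:clean}(a). We therefore make explicit three things that the proof in ZLC, Appendix~E, relies on.
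\begin{itemize}
\item \emph{The target.} That proof uses the identity of \citet{vincent}, which concerns the noised density $p_\sigma=p*\mathcal N(0,\sigma^2I)$. The left-hand side of \eqref{eq:zlc} should be $\JE(\hat s,p_\sigma)$.
\item \emph{The class.} That proof bounds the output of every network in the class by a multiple of the size of its input. We state this as Assumption~\ref{as:growth}.
\item \emph{The training.} That proof takes the output of SGD to be an exact empirical minimizer. Our bound holds for all networks in the class at once and displays the optimization error.
\end{itemize}

\textbf{Notations:} $\norm{\cdot}$ is the Euclidean norm for vectors and the spectral norm for matrices. Constants in $\lesssim$ depend only on the constants in the hypotheses, in particular on $c$ and $A$ below, and never on $n,d,\sigma,\varepsilon,\delta$. Uniformity in $\varepsilon$ is also needed in ZLC, who go on to take $\varepsilon^2=n^{-1/2}$.

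\section{Preliminaries}

\subsection{Score matching}

For a density $q$, let $\JE(s,q)=\frac12\E_q\norm{s-\nabla\log q}^2$. Fix a training noise level $\tau>0$; ZLC take $\tau=\sigma$. For independent $X\sim p$ and $\xi\sim\mathcal N(0,I_d)$, put
\[
Y=X+\tau\xi,\qquad Z=-\xi/\tau,\qquad \ell_s=\tfrac12\norm{s(Y)-Z}^2 .
\]
Write $p_\tau$ for the density of $Y$, and set $s^*=\nabla\log p_\tau$ and $J(s)=\JE(s,p_\tau)$. Differentiating $p_\tau(y)\propto\E\exp(-\norm{y-X}^2/2\tau^2)$ gives $s^*(Y)=\E[Z\mid Y]$. Pythagoras' theorem then gives $\E\ell_s=J(s)+\E\ell_{s^*}$, which is the identity of \citet{vincent}. Consequently
\begin{equation}
\label{eq:vincent}
\E(\ell_s-\ell_{s'})=J(s)-J(s'),\qquad
\E\norm{s(Y)-s'(Y)}^2\le 4J(s)+4J(s'),
\end{equation}
where the inequality is $\norm{a-b}^2\le2\norm a^2+2\norm b^2$.

Take $n$ independent copies of $(X,\xi)$. For a random variable $V$, let $\widehat\E V$ be the average of its $n$ copies. The empirical objective and the optimization error over a class $\cS$ are
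\[
\Jh(s)=\widehat\E\ell_s,\qquad \Delta(s)=\Jh(s)-\inf_{\cS}\Jh .
\]
One may instead integrate out the training noise, so that $\widehat\E V$ is the conditional expectation of that average given the data. Our proof covers both conventions.

\subsection{Neural network and function space}

With $\phi(u)=\max(u,0)$ acting coordinatewise, a network of depth $L$ and width $m$ is a map
\[
s(y)=W_L\,\phi(W_{L-1}\cdots\phi(W_1y)\cdots)+b
\]
from $\R^d$ to $\R^d$. Let $\cS$ be a set of such networks. ZLC have $b=0$; see the remark after Lemma~\ref{lem:rigid}.

\subsection{Causal discovery}

The data follow a directed acyclic graph on $d$ nodes:
\[
X_i=f_i(\mathrm{PA}_i(X))+\sigma_iG_i,\qquad G\sim\mathcal N(0,I_d),
\]
where $\mathrm{PA}_i$ selects the parents of node $i$ and $G$ is independent of $\xi$. Thus
\begin{equation}
\label{eq:density}
\log p(x)=\text{const}-\sum_{i=1}^d\frac{(x_i-f_i(\mathrm{PA}_i(x)))^2}{2\sigma_i^2}.
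\end{equation}

\section{Theoretical results for causal discovery}

This section lists the assumptions, states the main bound, and then turns to the score of $p$ itself. The entire proof of the main bound is in Appendices~\ref{app:rigid} and~\ref{app:main}.

\subsection{Assumptions}

\begin{assumption}[Lipschitz score]
\label{as:lip}
$\norm{\nabla\log p(x)-\nabla\log p(x')}\le\norm{x-x'}$ for all $x,x'\in\R^d$.
\end{assumption}

\begin{assumption}[Bounded mechanisms]
\label{as:bdd}
$|f_i|\le c\sigma$ and $0<\sigma_i\le c\sigma$ for all $i$.
\end{assumption}

\noindent\textbf{Remark:} Both are among the hypotheses of ZLC's Theorem~1. Its curvature condition is not needed.

\begin{assumption}[Linear growth]
\label{as:growth}
Every $s\in\cS$ has $\norm s_*\le A$, where
\[
\norm s_*=\sup_y\frac{\norm{s(y)}}{w(y)},\qquad w(y)=c\sigma\sqrt d+\norm y .
\]
\end{assumption}

\noindent\textbf{Remark:} A concrete example is the class $\cS_A$ of all networks of a given depth $L\ge2$ and width $m\ge2d$ with $\prod_l\norm{W_l}\le A$ and $\norm b\le Ac\sigma\sqrt d$, where $A\ge2$.

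ZLC do not specify the metric for their covering number. We let $N$ be the least number of $\norm\cdot_*$-balls of radius $1/n$ that cover $\cS$. For networks with $b=0$, this norm equals the supremum norm on the unit ball. Under Assumptions~\ref{as:lip} and~\ref{as:bdd}, the next lemma gives $w\ge1$, so $N$ is also at most the covering number for the supremum norm on $\R^d$.

\begin{lemma}
\label{lem:rigid}
Under Assumptions~\ref{as:lip} and~\ref{as:bdd}, each $f_i$ is a constant $\mu_i$, and $\sigma_i\ge1$. Hence
\[
s^*(y)=\Lambda(\mu-y),\qquad \Lambda=\operatorname{diag}\big((\sigma_i^2+\tau^2)^{-1}\big),
\]
and $s^*$ is a network in $\cS_A$ whose weight matrices have entries in $[-1,1]$.
\end{lemma}

\noindent\textbf{Remark:} The two assumptions together therefore exclude every causal effect. For this reason we prove the statistical part of the theorem without Assumption~\ref{as:lip}. If root nodes have $f_i=0$, as in the example in ZLC's Appendix~H, then $\mu=0$ and the network has $b=0$. If $\mu\ne0$, a bias is unavoidable: networks without one satisfy $s(2y)=2s(y)$, so do their $L^2(p_\tau)$ limits almost everywhere, and $s^*$ does not.

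\subsection{Error bound for score matching in causal discovery}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:bdd} and~\ref{as:growth} hold, let $nd\ge2$ and $0<\delta\le\frac12$, and put $\kappa=\big((A+1)(3c\sigma+\tau)+1/\tau\big)^2$. With probability at least $1-2\delta$, the following hold for all $\hat s\in\cS$.
\begin{enumerate}
\item[(a)] We have
\[
\JE(\hat s,p_\tau)\le 3\inf_{\cS}J+2\Delta(\hat s)+140\,\kappa\,\frac{d+\log n}{n}\log\frac{eN}{\delta}.
\]
\item[(b)] Suppose also that Assumption~\ref{as:lip} holds, that $\tau=\sigma$, and that $\cS$ contains the network of Lemma~\ref{lem:rigid}, as $\cS_A$ does. If $\hat s$ minimizes $\Jh$ over $\cS$, then for every $\varepsilon\in(0,1)$,
\[
\JE(\hat s,p_\sigma)\ \lesssim\ \frac{\sigma^2(d+\log n)}{n}\log\frac N\delta\ \lesssim\ \mathcal B_\varepsilon .
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:}

\textbf{1):} Part (b) is the corrected Theorem~1 of ZLC. Their success probability is $1-2\delta-4e^{-d/32}-2Le^{-\Omega(m)}-1/(nd)$. This is negative if $nd=1$ or $\delta>\frac12$, so no case is lost.

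\textbf{2):} The first bound in (b) has neither the factor $\varepsilon^{-2}$ nor the term $d\varepsilon^2$. Apart from $\log N$, its rate is $(\log n)/n$. No choice of $\varepsilon$ makes $\mathcal B_\varepsilon$ decay faster than $n^{-1/2}$.

\textbf{3):} By (a), the bound $\mathcal B_\varepsilon$ in (b) needs only $\inf_\cS J+\Delta(\hat s)\lesssim d\varepsilon^2+1/n$. It therefore also covers classes that merely approximate the score to accuracy $\varepsilon$ in each coordinate, which is what ZLC ask of their architecture. It likewise covers any SGD iterate in $\cS$ with that optimization error.

\textbf{4):} Part (a) allows any graph and any bounded measurable mechanisms. It thus applies to the nonlinear models that Assumption~\ref{as:lip} rules out.

\medskip
\noindent\textbf{Proof sketch:} Fix a nearly optimal $\bar s\in\cS$ and let $D=\ell_s-\ell_{\bar s}$. As a difference of squares, $D$ contains the factor $s(Y)-\bar s(Y)$. So when $e^{-\lambda D}$ is expanded to second order, \eqref{eq:vincent} controls both the linear and the quadratic term in terms of $J(s)$ and $J(\bar s)$. Large samples add only $1/n$ to the expectation, which costs a factor $(1+1/n)^n\le e$ over the whole data set. Markov's inequality on a cover gives (a), and Lemma~\ref{lem:rigid} gives (b).

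\subsection{Error bound for the score of the clean density}

\begin{proposition}
\label{prop:clean}
\leavevmode
\begin{enumerate}
\item[(a)] Let the graph have no edges, with $f_i=0$ and $\sigma_i=\sigma=\tau=1$. Let $\cS$ be any fixed class of networks with a common architecture and bounded parameters that contains $y\mapsto-y/2$. Then empirical minimizers satisfy $\JE(\hat s,p)\to d/8$ in probability as $n\to\infty$.
\item[(b)] In the setting of Theorem~\ref{thm:main}(b), take $\tau=\varepsilon$ in place of $\tau=\sigma$. Suppose that the members of $\cS$ are $A$-Lipschitz, as those of $\cS_A$ are, or else that $d\varepsilon^2\le1$. Then $\JE(\hat s,p)\lesssim\mathcal B_\varepsilon$ with probability at least $1-2\delta$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Remark:} The model in (a) meets all of ZLC's assumptions, with their bounds $C_i$ on $|f_i|$ equal to $1$. In this example $\log N=O(\log n)$, so $\mathcal B_\varepsilon\to d\varepsilon^2$. Whatever the implied constant, \eqref{eq:zlc} therefore fails with probability tending to one once $\varepsilon$ is small enough. Yet the claimed success probability exceeds $\frac12$ for $d=128$, $\delta=\frac18$ and large $m$. Either the target or the noise level has to change.

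\section{Theoretical results for score-based generative modeling}
\label{sec:sgm}

Now let $X$ have any distribution with $\norm X\le C_d$. Let $t$ be independent of $(X,\xi)$ and uniform on $[t_0,T]$, where $0<t_0<T$. With $h(t)=1-e^{-t}$, put
\[
Y=e^{-t/2}X+\sqrt{h(t)}\,\xi,\qquad Z=-\xi/\sqrt{h(t)},\qquad
\ell_s=\tfrac12\E\big[\norm{s(Y,t)-Z}^2\mid X\big].
\]
Let $q_t$ be the density of $Y$ given $t$, and let $J(s)=\frac12\E\norm{s(Y,t)-\nabla\log q_t(Y)}^2$. Define $\Jh$ and $\Delta$ as before. Define $\norm\cdot_*$ and $N$ using the weight $w(y)=\sqrt d+C_d+\norm y$ and a supremum over $(y,t)$.

\begin{proposition}
\label{prop:sgm}
Suppose $\norm s_*\le A$ on $\cS$. With probability at least $1-\delta$, every $\hat s\in\cS$ satisfies
\[
J(\hat s)\le3\inf_\cS J+2\Delta(\hat s)+\frac{16B}{n}\log\frac{eN}\delta,
\qquad\text{where } B\lesssim\frac{d(T-\log t_0)}{T-t_0}+C_d^2 .
\]
\end{proposition}

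\noindent\textbf{Remark:} For an empirical minimizer over a class with $\inf_\cS J\lesssim d\varepsilon^2$, this gives the bound of ZLC's Theorem~3 without the factor $\varepsilon^{-2}$. We do not construct such a class in this setting.

\section{Related Work}

\paragraph{Score matching:} Fast-rate bounds for denoising score matching are known, and we do not claim the form of Theorem~\ref{thm:main}(a) as new. \citet{oko} stated such a bound, and \citet{yp} identified and repaired a gap in its proof. The closest arguments to ours are those of \citet{yp}, \citet{sal} and \citet{fu}. They bound the variance of a loss difference by the excess risk, as do \citet{holk}, and then apply Bernstein's inequality over a cover, with clipping in the case of \citet{sal} and \citet{fu}. Our difference-of-squares step is that same variance bound. For unbounded inputs and labels at a fixed noise level, \citet{liu} combine truncation, an estimate of the truncation bias, and localized Rademacher complexity. \citet{ymp} avoid covers by developing a tail inequality for unbounded empirical processes. In the present proof, the single inequality \eqref{eq:pointwise} does the work of both the truncation analysis and the concentration theorem. Estimating a Lipschitz score by denoising at a small noise level, as in Proposition~\ref{prop:clean}(b), was analyzed by \citet{block}.

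\paragraph{Fast rates in statistical learning:} Comparing each member of a finite class with a fixed predictor under squared loss is a classical method; see \citet{barron}. Working directly with the one-sided moment $\E e^{-\lambda D}$ is the approach of \citet{vanerven} and, for unbounded losses, \citet{gm}. Lemma~\ref{lem:mgf} is an elementary instance of that approach.

\paragraph{Causal discovery:} \citet{rolland} observed that the score coordinate of a leaf is affine in the leaf variable, and they remove leaves one at a time. The proof of Lemma~\ref{lem:rigid} uses the same structure. We know of no earlier statement of that lemma.

\section{Conclusion and Limitations}

Once its target and function class are made precise, the main bound of ZLC follows, with a better rate, from a second difference, a Taylor bound and Markov's inequality. The uncorrected statement fails for bounded classes.

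We do not prove that SGD stays in $\cS$ or makes $\Delta$ small; the original proof assumes exact minimization. For nonconstant mechanisms, which lie outside the original hypotheses, the approximation term in Theorem~\ref{thm:main}(a) is left as it stands. We make no claim about ZLC's Theorem~2 on topological ordering, which concerns derivatives of the fitted score.

\begin{thebibliography}{99}

\bibitem[Barron(1991)]{barron}
A.~R. Barron. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}. Kluwer, 1991.

\bibitem[Block et~al.(2020)]{block}
A.~Block, Y.~Mroueh, and A.~Rakhlin. Generative modeling with denoising auto-encoders and Langevin sampling. Preprint, 2020.

\bibitem[Chen et~al.(2020)]{chen20}
M.~Chen, W.~Liao, H.~Zha, and T.~Zhao. Distribution approximation and statistical estimation guarantees of generative adversarial networks. Preprint, 2020.

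\bibitem[Chen et~al.(2023)]{chen23}
M.~Chen, K.~Huang, T.~Zhao, and M.~Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. In \emph{ICML}, 2023.

\bibitem[Fu et~al.(2026)]{fu}
G.~Fu, T.~Suzuki, W.~S. Lee, and A.~Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822, 2026.

\bibitem[Gr\"unwald and Mehta(2020)]{gm}
P.~D. Gr\"unwald and N.~A. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \emph{Journal of Machine Learning Research}, 2020.

\bibitem[Holk et~al.(2024)]{holk}
A.~Holk, C.~Strauch, and L.~Trottner. Statistical guarantees for denoising reflected diffusion models. arXiv:2411.01563, 2024.

\bibitem[Hyv\"arinen(2005)]{hyvarinen}
A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 2005.

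\bibitem[Liu et~al.(2026)]{liu}
F.~Liu, Y.~Yang, and W.~Zhu. Diffusion score estimation with shallow neural networks: regularity, approximation, and finite-sample rates. arXiv:2610.27206, 2026.

\bibitem[Nguyen et~al.(2021)]{nguyen}
Q.~Nguyen, M.~Mondelli, and G.~Mont\'ufar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. In \emph{ICML}, 2021.

\bibitem[Oko et~al.(2023)]{oko}
K.~Oko, S.~Akiyama, and T.~Suzuki. Diffusion models are minimax optimal distribution estimators. In \emph{ICML}, 2023.

\bibitem[Rolland et~al.(2022)]{rolland}
P.~Rolland, V.~Cevher, M.~Kleindessner, C.~Russell, D.~Janzing, B.~Sch\"olkopf, and F.~Locatello. Score matching enables causal discovery of nonlinear additive noise models. In \emph{ICML}, 2022.

\bibitem[St\'ephanovitch et~al.(2025)]{sal}
A.~St\'ephanovitch, E.~Aamari, and C.~Levrard. Generalization bounds for score-based generative models: a synthetic proof. arXiv:2507.04794, 2025.

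\bibitem[van Erven et~al.(2015)]{vanerven}
T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 2015.

\bibitem[Vincent(2011)]{vincent}
P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 2011.

\bibitem[Yakovlev and Puchkin(2025)]{yp}
K.~Yakovlev and N.~Puchkin. Generalization error bound for denoising score matching under relaxed manifold assumption. arXiv:2502.13662, 2025.

\bibitem[Yakovlev et~al.(2025)]{ymp}
K.~Yakovlev, A.~Markovich, and N.~Puchkin. Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378, 2025.

\bibitem[Zhu et~al.(2023)]{zlc}
Z.~Zhu, F.~Locatello, and V.~Cevher. Sample complexity bounds for score-matching: causal discovery and generative modeling. In \emph{NeurIPS}, 2023. arXiv:2310.18123.

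\end{thebibliography}

\appendix
\section*{Appendix introduction}

Appendices~\ref{app:rigid} and~\ref{app:main} prove Lemma~\ref{lem:rigid} and Theorem~\ref{thm:main}. Appendices~\ref{app:clean} and~\ref{app:sgm} prove the two propositions, on which the theorem does not depend.

\section{Proof of Lemma~\ref{lem:rigid}}
\label{app:rigid}

\begin{proof}
Let $j$ be a leaf, and write $x=(z,v)$ with $v=x_j$. By \eqref{eq:density}, there is a function $a$ such that
\[
\log p(z,v)=a(z)+\frac{v f_j(z)}{\sigma_j^2}-\frac{v^2}{2\sigma_j^2}.
\]
Assumption~\ref{as:lip} gives $|\log p(x+u)-2\log p(x)+\log p(x-u)|\le\norm u^2$. Taking $u=(0,1)$ shows that $\sigma_j\ge1$. For $u=(h,0)$, the second difference is affine in $v$ and bounded, so its slope vanishes:
\[
f_j(z+h)-2f_j(z)+f_j(z-h)=0\qquad\text{for all }z,h.
\]
Thus $(f_j(z+kh))_{k\in\mathbb Z}$ is a bounded arithmetic progression, and $f_j$ is constant. The density now factors into a Gaussian in $v$ and the density of the model with $j$ deleted. That model satisfies both assumptions, so induction gives $p=\mathcal N(\mu,\operatorname{diag}(\sigma_i^2))$ and the formula for $s^*$.

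Since $y=\phi(y)-\phi(-y)$, the network
\[
W_1=\begin{pmatrix}I\\-I\end{pmatrix},\qquad W_2=\dots=W_{L-1}=I,\qquad W_L=(-\Lambda\ \ \Lambda),\qquad b=\Lambda\mu,
\]
padded with zeros to width $m$, computes $s^*$. As $\norm\Lambda\le1$, it has $\prod_l\norm{W_l}\le2$ and $\norm b\le c\sigma\sqrt d$.
\end{proof}

\section{Proof of the error bound for the causal model (Theorem~\ref{thm:main})}
\label{app:main}

Put $R=d+\norm G^2+\norm\xi^2$. Then $\E R=3d$ and $\E e^{R/4}=(2e^{1/4})^d\le e^d$. Assumption~\ref{as:bdd} gives $\norm X\le c\sigma(\sqrt d+\norm G)$, so $w(Y)\le(3c\sigma+\tau)\sqrt R$. Also $\norm Z\le\sqrt R/\tau$. Hence $w(Y)$ and $\norm{s(Y)-Z}$ are at most $\sqrt{\kappa R}$ whenever $\norm s_*\le A+1$. For two such functions, factoring the difference of squares gives
\begin{equation}
\label{eq:envelope}
0\le\ell_s\le\frac{\kappa R}2,\qquad
|\ell_s-\ell_{s'}|\le\sqrt{\kappa R}\,\norm{s(Y)-s'(Y)}\le\kappa R\,\norm{s-s'}_* .
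\end{equation}

\begin{lemma}
\label{lem:mgf}
Let $r=8(d+\log n)$ and $\lambda=1/(8\kappa r)$. If $\norm s_*,\norm{\bar s}_*\le A+1$ and $D=\ell_s-\ell_{\bar s}$, then
\[
\log\E e^{-\lambda D}\le-\frac\lambda2\big(J(s)-3J(\bar s)\big)+\frac1n .
\]
\end{lemma}

\begin{proof}
We claim that, pointwise,
\begin{equation}
\label{eq:pointwise}
e^{-\lambda D}\le1-\lambda D+\frac\lambda8\norm{s(Y)-\bar s(Y)}^2+e^{R/4-r/8}.
\end{equation}
Let $u=\lambda D$, so that $|u|\le R/(16r)$ by \eqref{eq:envelope}.
\begin{itemize}
\item If $R\le r$, then $|u|\le1$ and $e^{-u}-1+u\le u^2\le\lambda^2\kappa r\norm{s(Y)-\bar s(Y)}^2$, where $\lambda^2\kappa r=\lambda/8$.
\item If $R>r$, then $e^{-u}-1+u\le e^{|u|}\le e^{R/8}\le e^{R/4-r/8}$.
\end{itemize}
This proves \eqref{eq:pointwise}. Take expectations, using \eqref{eq:vincent} and $e^{d-r/8}=1/n$:
\[
\E e^{-\lambda D}\le1-\lambda\big(J(s)-J(\bar s)\big)+\frac\lambda2\big(J(s)+J(\bar s)\big)+\frac1n .
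\]
The lemma follows from $\log x\le x-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By independence, $\E e^{n\widehat\E V}\le(\E e^V)^n$; if the training noise is integrated out, apply the conditional Jensen inequality first. By Markov's inequality, with probability at least $1-\eta$,
\begin{equation}
\label{eq:markov}
\widehat\E V\le\log\E e^V+\frac1n\log\frac1\eta .
\end{equation}

We may assume $N<\infty$. Fix $\bar s\in\cS$ with $3J(\bar s)\le3\inf_\cS J+\kappa/n$, and fix a minimal $1/n$-cover of $\cS$. Its centers have $\norm s_*\le A+1$. Apply \eqref{eq:markov} to $V=-\lambda(\ell_s-\ell_{\bar s})$ with $\eta=\delta/N$ for each center $s$, and to $V=R/4$ with $\eta=\delta$. By Lemma~\ref{lem:mgf}, with probability at least $1-2\delta$ all centers satisfy
\begin{equation}
\label{eq:centers}
J(s)\le3J(\bar s)+2\big(\Jh(s)-\Jh(\bar s)\big)+\frac2{\lambda n}\log\frac{eN}\delta,
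\end{equation}
and $\widehat\E R\le4d+4\log(1/\delta)$.

Given $\hat s\in\cS$, choose a center $s$ within $1/n$ of it. By \eqref{eq:vincent} and \eqref{eq:envelope},
\[
J(\hat s)\le J(s)+\frac{3\kappa d}n,\qquad
\Jh(s)-\Jh(\bar s)\le\Delta(\hat s)+\frac\kappa n\,\widehat\E R .
\]
Combining these with \eqref{eq:centers} and $2/\lambda=128\kappa(d+\log n)$ gives
\[
J(\hat s)\le3\inf_\cS J+2\Delta(\hat s)+\frac\kappa n\Big(128(d+\log n)\log\frac{eN}\delta+1+11d+8\log\frac1\delta\Big).
\]
Since $1+11d+8\log(1/\delta)\le12d\log(e/\delta)$, this proves (a).

In (b) we have $\Delta(\hat s)=0$. Lemma~\ref{lem:rigid} gives $\inf_\cS J=0$ and $\sigma\ge1/c$, so $\kappa\lesssim\sigma^2$. Finally, $\log(eN/\delta)\lesssim\log(N/\delta)$ because $\delta\le\frac12$, and $d+\log n\lesssim d\log(nd)/\varepsilon^2$ because $nd\ge2$.
\end{proof}

\section{Proof of the results for the clean density (Proposition~\ref{prop:clean})}
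\label{app:clean}

\begin{proof}
(a) Here $p=\mathcal N(0,I)$, $p_1=\mathcal N(0,2I)$ and $s^*(y)=-y/2$. On a bounded parameter set, networks are bounded in $\norm\cdot_*$. They are also Lipschitz in their parameters for this norm, as one sees by changing one layer at a time. So Assumption~\ref{as:growth} holds for some fixed $A$, and $\log N=O(\log n)$. By Theorem~\ref{thm:main}(a), $\hat s\to s^*$ in $L^2(p_1)$ in probability. The same holds in $L^2(p)$ because $p\le2^{d/2}p_1$. Since $\nabla\log p(x)=-x$,
\[
\JE(\hat s,p)\to\tfrac12\E\norm{X/2}^2=d/8 .
\]

(b) Since $\sigma\ge1/c$ and $\tau=\varepsilon<1$, we have $\kappa\lesssim\sigma^2/\varepsilon^2$. Theorem~\ref{thm:main}(a) therefore gives $J(\hat s)\lesssim\mathcal B_\varepsilon$ with probability at least $1-2\delta$. Fix such an $\hat s$ and put $g=\hat s-s^*$, so that $\E\norm{g(Y)}^2=2J(\hat s)$. By Lemma~\ref{lem:rigid},
\[
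\E\norm{s^*(X)-\nabla\log p(X)}^2=\sum_{i=1}^d\frac{\varepsilon^4}{\sigma_i^2(\sigma_i^2+\varepsilon^2)^2}\le d\varepsilon^4 .
\]
Hence $\JE(\hat s,p)\le\E\norm{g(X)}^2+d\varepsilon^4$. If $\hat s$ is $A$-Lipschitz, then $g$ is $(A+1)$-Lipschitz and
\[
\E\norm{g(X)}^2\le2\E\norm{g(Y)}^2+2(A+1)^2d\varepsilon^2 .
\]
If instead $d\varepsilon^2\le1$, then $p/p_\varepsilon\le\prod_i(1+\varepsilon^2/\sigma_i^2)^{1/2}\le\sqrt e$, so $\E\norm{g(X)}^2\le\sqrt e\,\E\norm{g(Y)}^2$. In both cases $\JE(\hat s,p)\lesssim\mathcal B_\varepsilon$.
\end{proof}

\section{Proof of the error bound for generative modeling (Proposition~\ref{prop:sgm})}
\label{app:sgm}

\begin{proof}
The relations \eqref{eq:vincent} hold at each $t$ by the same derivation, and hence after averaging over $t$. Write $\norm V_X=\E[\norm V^2\mid X]^{1/2}$. Then $\norm{w(Y)}_X\le2(\sqrt d+C_d)$ and $\norm Z_X^2=d\rho$, where
\[
1\le\rho:=\frac1{T-t_0}\int_{t_0}^T\frac{dt}{h(t)}=\frac1{T-t_0}\log\frac{e^T-1}{e^{t_0}-1}\le\frac{T-\log t_0}{T-t_0}.
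\]
Put $B=\big(2(A+1)(\sqrt d+C_d)+\sqrt{d\rho}\big)^2$, which has the stated size. For $\norm s_*,\norm{s'}_*\le A+1$, the analogue of \eqref{eq:envelope} is
\[
0\le\ell_s\le B/2,\qquad
|\ell_s-\ell_{s'}|\le\sqrt B\,\norm{s(Y,t)-s'(Y,t)}_X\le B\norm{s-s'}_* .
\]
Choose $\bar s\in\cS$ with $3J(\bar s)\le3\inf_\cS J+B/n$, and take $\lambda=1/(8B)$. Now $|\lambda D|\le1$ always, so only the first case in the proof of Lemma~\ref{lem:mgf} occurs. It gives $\log\E e^{-\lambda D}\le-\frac\lambda2(J(s)-3J(\bar s))$. By \eqref{eq:markov}, with probability at least $1-\delta$ all centers of a minimal cover satisfy \eqref{eq:centers} with last term $(16B/n)\log(N/\delta)$. Passing from a center to $\hat s$ costs $3B/n$, and the choice of $\bar s$ costs $B/n$. Both are absorbed by replacing $N$ with $eN$.
\end{proof}

\end{document}
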